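# Efficiency of primal-dual gap estimators for lowest-order finite elements in terms of the anisotropy of the nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study primal-dual gap estimators for energies with density $\phi(|\nabla v|)$, where $\phi'$ may have kinks, under homogeneous Dirichlet conditions. Their efficiency is usually measured against the ratio $L/\alpha$ of the Lipschitz and monotonicity constants. We show that, for piecewise affine elements and sources, the relevant quantities are instead the smallest indices $\kappa,\mu\ge1$ with $1/\mu\le s\phi''(s)/\phi'(s)\le\kappa$. We split the guaranteed upper bound on the energy difference into nonnegative elementwise discretization, regularization, and linearization components. Once a stopping criterion makes the last two small, their sum exceeds the energy difference by a factor of at most $C\kappa^{5/4}$ for the standard equilibrated flux in two and three dimensions. For a new weighted flux in two dimensions, the factor is at most $C\kappa$. The constant $C$ depends on $\mu$, on the mesh shape regularity, and, for the weighted flux, on the largest angle of the domain. It depends on neither $\kappa$ nor $L/\alpha$. Conversely, for every $\phi$ with large $\kappa$, there are data for which all Raviart–Thomas fluxes of a fixed degree on the same mesh lose a factor of order $\kappa$. The planar bound is thus sharp in $\kappa$, and these estimators are not robust for a piecewise linear kink.

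**Key words:** nonlinear elliptic problem, nonsmooth nonlinearity, finite elements, primal-dual gap, equilibrated flux, local efficiency, robustness

## 1 Introduction

On a domain $\Omega\subset\mathbb R^d$, consider the problem

$$u:=\operatorname*{arg\,min}_{v|_{\partial\Omega}=0}\mathcal J(v),\qquad \mathcal J(v):=\int_\Omega\phi(|\nabla v|)-fv\,\mathrm d\boldsymbol x,\tag{1.1}$$

with a convex function $\phi$ whose derivative may have kinks. When $\alpha\le\phi''\le L$, the ratio $L/\alpha$ is the customary measure of the strength of the nonlinearity. We ask by how much a guaranteed bound can overestimate the energy difference $\mathcal J(u_h)-\mathcal J(u)$ of a numerical solution $u_h$ when this ratio is large.

Guaranteed bounds are provided by primal-dual gap estimators, see Repin [20] and Bartels and Milicevic [2]. They require a flux with divergence $f$, which can be computed on vertex patches following Destuynder and Métivet [7], Braess and Schöberl [4], and Ern and Vohralík [14]. Févotte, Rappaport, and Vohralík [15] apply this construction to regularized and linearized approximations of (1.1). Their main theorem [15, Theorem 7.3] bounds the gap from above by discretization, regularization, and linearization estimators. For a kink nonlinearity, they also report numerical evidence that the effectivity index stays bounded as $L/\alpha$ grows.

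Lower bounds independent of $L/\alpha$ are known for other error measures. They hold for the dual norm of the residual [13, 14]. With the Zarantonello linearization, they also hold for the augmented energy difference of Harnist, Mitra, Rappaport, and Vohralík [17]. For the energy difference itself, the constant in [17] is a local ratio of continuity and monotonicity moduli, for which the general bound is in terms of $L/\alpha$. Gazca-Orozco [16] proves local efficiency of the gap with respect to a total error that includes the error of the flux.

A second line of work concerns energies of $p$-Laplace type. Residual estimators for piecewise affine elements were analyzed in quasi-norms by Liu and Yan [18] and by Diening and Kreuzer [9]. Bartels and Kaltenbach [1] deduce the global efficiency of a gap estimator whose flux comes from a global Crouzeix–Raviart solve. These results already avoid $L/\alpha$. They do not, however, quantify the dependence on $\phi$, and the doubling constant on which they rest is $2^{\kappa+1}$ for $\phi'(s)=s^\kappa$.

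Our main contribution is a two-sided version of [15, Theorem 7.3] with explicit dependence on $\kappa$, where

$$\frac1\mu\le\frac{s\phi''(s)}{\phi'(s)}\le\kappa .\tag{1.2}$$

The quotient in (1.2) compares the eigenvalues of the Hessian of the energy density at one and the same gradient, so it measures anisotropy. Both indices are at most $L/\alpha$, and they can stay bounded while $L/\alpha\to\infty$. For piecewise affine elements and sources, and under a stopping criterion, we prove

$$\mathcal J(u_h)-\mathcal J(u)\le\eta_{\rm dis}^2+\eta_{\rm reg}^2+\eta_{\rm lin}^2\le C\kappa^\beta\big(\mathcal J(u_h)-\mathcal J(u)\big),$$

together with a local lower bound. Here $\beta=5/4$ for the flux of [15] and $d=2,3$, while $\beta=1$ for a weighted flux and $d=2$. Both fluxes solve linear patch problems. The constant $C$ depends on $\phi$ only through $\mu$, and $\mu=1$ whenever $\phi'$ is convex. We also show that no exponent $\beta<1$ is possible, so that the robustness observed in [15] does not hold in general. We do not know whether $5/4$ is optimal, and we prove no efficiency result for higher-order elements.

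The proofs use shifted N-functions [8, 9], quasi-monotone weights [12, 3, 6], and Verfürth's squeezed bubble functions [22]. The new ingredient is geometric: the size of the flux can drop across a face with a small residual only if the face is almost parallel to the gradient. In the plane, this forces suitably shifted weights to be quasi-monotone. In two and three dimensions, it makes a squeezed bubble cheap enough to detect the drop.

The continuous and discrete settings occupy §2 and §3, and §4 collects the duality tools. We construct the fluxes in §5, prove the upper bound in §6, and prove efficiency in §7. We apply the result to adaptive refinement in §8, establish its sharpness in §9, and conclude in §10.

## 2 Continuous problem statement

### 2.1 Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope. We write $(\cdot,\cdot)$ for the integral of a product over $\Omega$ and $\|\cdot\|_\omega$ for the $L^2(\omega)$ norm. The symbol $|\cdot|$ denotes the Euclidean norm or the measure of a set.

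### 2.2 Energy minimization

**Assumption 2.1** (Energy function). *The function $\phi\in C^1([0,\infty))$ satisfies $\phi(0)=\phi'(0)=0$. Its derivative is positive and locally Lipschitz on $(0,\infty)$, and (1.2) holds for almost all $s>0$. We denote by $\kappa,\mu\in[1,\infty)$ the smallest such constants.*

Let $\chi:=(\phi')^{-1}$. Integrating (1.2) gives, for $c\ge1$ and $s,S\ge0$,

$$\phi'(cs)\le c^\kappa\phi'(s),\qquad c^{1/\kappa}\chi(S)\le\chi(cS)\le c^\mu\chi(S).\tag{2.1}$$

Set $\boldsymbol A(\boldsymbol q):=\phi'(|\boldsymbol q|)\boldsymbol q/|\boldsymbol q|$ and $\boldsymbol A(\boldsymbol 0):=\boldsymbol 0$. For bounded $f$, problem (1.1) has a unique solution in the Orlicz–Sobolev space $V:=W_0^{1,\phi}(\Omega)$, cf. [9]. Its flux $\boldsymbol\sigma:=\boldsymbol A(\nabla u)$ satisfies

$$(\boldsymbol\sigma,\nabla w)=(f,w)\qquad\forall w\in V.\tag{2.2}$$

### 2.3 Example nonlinearities

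If $\alpha\le\phi''\le L$, as in [15], then $V=H_0^1(\Omega)$ and $\kappa,\mu\le L/\alpha$. The kink of [15, §2.4],

$$\phi'(s)=s+(m-1)\max\{s-s_0,0\},\qquad m\ge1,\ s_0>0,\tag{2.3}$$

has $\mu=1$ and $\kappa=m=L/\alpha$.

The two-kink law $\phi'(s)=s\min\{\max\{1,s\}^{\kappa-1},M\}$, with $\kappa,M>1$, has $\mu=1$ and index $\kappa$, whereas $L/\alpha=\kappa M$ is arbitrarily large. The power law $\phi(s)=s^r/r$, $r>2$, lies outside the setting of [15] and has $\mu=1$ and $\kappa=r-1$.

## 3 Discrete problem, regularization, and linearization

### 3.1 Finite element discretization

Let $\mathcal T$ be a conforming simplicial mesh of $\Omega$ with element diameters $h_K$ and shape regularity parameter $\vartheta_{\mathcal T}$. We denote by $\mathcal P_k(\mathcal T)$ and $\boldsymbol{RT}_k(\mathcal T)$ the broken polynomial and Raviart–Thomas spaces [5], and by $\Pi_1$ the $L^2$ projection onto $\mathcal P_1(\mathcal T)$. We set $V_h:=\mathcal P_1(\mathcal T)\cap H_0^1(\Omega)$. The next assumption is [15, Assumption 6.1].

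**Assumption 3.1** (Source term). *There holds $f\in\mathcal P_1(\mathcal T)$.*

We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on $d$ and on upper bounds for $\vartheta_{\mathcal T}$ and $\mu$. In statements about the weighted flux, $C$ may also depend on the largest interior angle of $\Omega$. It never depends on $\kappa$, $\alpha$, or $L$.

### 3.2 Regularization and linearization

Let $\boldsymbol A_\epsilon:\mathbb R^d\to\mathbb R^d$ be a regularization of $\boldsymbol A$. We shall need no property of it, and we ask only the following of the solver.

**Assumption 3.2** (Current iterate). *We are given $u_h\in V_h$ and a piecewise constant field $\boldsymbol\xi_h$ with*

$$(\boldsymbol\xi_h,\nabla w)=(f,w)\qquad\forall w\in V_h.\tag{3.1}$$

A Newton, Picard, or Zarantonello step for $\boldsymbol A_\epsilon$, damped or not, supplies such a field, namely its linearized flux. In the notation of [15], $u_h=u_\ell^{j,k}$ and $\boldsymbol\xi_h=\boldsymbol A^{k-1}_{\epsilon^j}(\nabla u_\ell^{j,k})$. We abbreviate

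$$\boldsymbol\sigma_h:=\boldsymbol A(\nabla u_h),\qquad \boldsymbol q_K:=\nabla u_h|_K,\qquad S_K:=\phi'(|\boldsymbol q_K|).$$

Thus $|\boldsymbol\sigma_h|=S_K$ on $K$ and $|\boldsymbol q_K|=\chi(S_K)$.

## 4 Duality theory

### 4.1 The gap and the energy difference

With the Fenchel conjugate $\phi^*(S):=\int_0^S\chi$, define

$$G(\boldsymbol q,\boldsymbol y):=\phi(|\boldsymbol q|)+\phi^*(|\boldsymbol y|)-\boldsymbol q\cdot\boldsymbol y .$$

This function is nonnegative, convex in $\boldsymbol y$, and zero for $\boldsymbol y=\boldsymbol A(\boldsymbol q)$. By (2.2), every $v\in V$ satisfies

$$\mathcal J(v)-\mathcal J(u)=\int_\Omega G(\nabla v,\boldsymbol\sigma).\tag{4.1}$$

We accordingly localize the error as

$$E:=\mathcal J(u_h)-\mathcal J(u)=\sum_{K\in\mathcal T}E_K,\qquad E_K:=\int_KG(\nabla u_h,\boldsymbol\sigma)\ge0 .$$

For a bounded field $\boldsymbol t$ with $\nabla\cdot\boldsymbol t=f$, let $\mathcal J^*(\boldsymbol t):=-\int_\Omega\phi^*(|\boldsymbol t|)$. Integration by parts and $G\ge0$ give the two energies principle [20]:

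$$\mathcal J(v)-\mathcal J(u)\le\mathcal J(v)-\mathcal J^*(\boldsymbol t)=\int_\Omega G(\nabla v,-\boldsymbol t)\qquad\forall v\in V.\tag{4.2}$$

### 4.2 Pointwise bounds

We compare $G$ with a variant of the shifted N-functions of [8, 9],

$$N_S(j):=\frac{j^2}{S+j}\,\chi(S+j),\qquad S,j\ge0,$$

with the convention $0/0=0$. The next two lemmas are proved in Appendix A. What matters is that $\kappa$ appears only once, and linearly.

**Lemma 4.1** (Properties of $N_S$). *The function $N_S$ is nondecreasing, and $N_S(cj)\le c^{\mu+2}N_S(j)$ for $c\ge1$. In particular, $N_S(j_1+j_2)\lesssim N_S(j_1)+N_S(j_2)$. If $y\ge0$ has mean value $\bar y$ on $K$, then $|K|N_S(\bar y)\lesssim\int_KN_S(y)$.*

**Lemma 4.2** (Size of the gap). *For $\boldsymbol q,\boldsymbol\tau\in\mathbb R^d$ and $S:=|\boldsymbol A(\boldsymbol q)|$,*

$$\kappa^{-1}N_S(|\boldsymbol\tau|)\lesssim G(\boldsymbol q,\boldsymbol A(\boldsymbol q)+\boldsymbol\tau)\lesssim N_S(|\boldsymbol\tau|).\tag{4.3}$$

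## 5 Equilibrated flux and its components

### 5.1 Equilibrated flux

For a vertex $\boldsymbol a$, let $\mathcal T_{\boldsymbol a}$ be its patch, $\omega_{\boldsymbol a}$ the patch subdomain, and $\psi_{\boldsymbol a}$ the hat function. Let $\mathcal F_{\boldsymbol a}$ be the set of interior faces containing $\boldsymbol a$. On a face $F=K\cap K'$, the jump $[\![\cdot]\!]$ is the sum of the two outward normal components, and $S_F:=\max\{S_K,S_{K'}\}$.

We measure the residuals by

$$j_F:=\big|[\![\boldsymbol\sigma_h]\!]_F\big|,\qquad j_K:=h_K\|f\|_{L^\infty(K)}+\big|(\boldsymbol\xi_h-\boldsymbol\sigma_h)|_K\big|,$$

and define the shift and the top level of the patch by

$$\lambda_{\boldsymbol a}:=\max_{X\in\mathcal T_{\boldsymbol a}\cup\mathcal F_{\boldsymbol a}}\frac{j_X^2}{S_X+j_X},\qquad W_{\boldsymbol a}:=\lambda_{\boldsymbol a}+\max_{K\in\mathcal T_{\boldsymbol a}}S_K .\tag{5.1}$$

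Since $j_X^2\le\lambda_{\boldsymbol a}S_X+\frac12\lambda_{\boldsymbol a}^2+\frac12j_X^2$, we have

$$j_X^2\le2\lambda_{\boldsymbol a}(S_X+\lambda_{\boldsymbol a})\qquad\forall X\in\mathcal T_{\boldsymbol a}\cup\mathcal F_{\boldsymbol a}.\tag{5.2}$$

**Definition 5.1** (Standard and weighted fluxes). *On each patch, take the weights*

$$\rho_K:=W_{\boldsymbol a}\quad\text{(standard flux, }d=2,3\text{)}\qquad\text{or}\qquad\rho_K:=S_K+\lambda_{\boldsymbol a}\quad\text{(weighted flux, }d=2\text{)}.$$

*Call $\boldsymbol v\in\boldsymbol{RT}_1(\mathcal T_{\boldsymbol a})\cap\boldsymbol H(\mathrm{div},\omega_{\boldsymbol a})$ admissible if its normal trace vanishes on the faces not containing $\boldsymbol a$ and $\nabla\cdot\boldsymbol v=\Pi_1(\psi_{\boldsymbol a}f)-\nabla\psi_{\boldsymbol a}\cdot\boldsymbol\xi_h$. Extending by zero, set*

$$\boldsymbol t_{\boldsymbol a}:=\operatorname*{arg\,min}_{\boldsymbol v\text{ admissible}}\ \sum_{K\in\mathcal T_{\boldsymbol a}}\rho_K^{-1}\|\psi_{\boldsymbol a}\boldsymbol\xi_h+\boldsymbol v\|_K^2,\qquad\boldsymbol t_h:=\sum_{\boldsymbol a}\boldsymbol t_{\boldsymbol a}.\tag{5.3}$$

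*If $\lambda_{\boldsymbol a}=0$, then $-\psi_{\boldsymbol a}\boldsymbol\xi_h$ is admissible, and we take it as $\boldsymbol t_{\boldsymbol a}$.*

The standard flux is that of [15, Definition 6.2]. The proof of Lemma 5.4 below exhibits an admissible field, so (5.3) is well posed. For both fluxes, the partition of unity gives $\boldsymbol t_h\in\boldsymbol H(\mathrm{div},\Omega)$ and $\nabla\cdot\boldsymbol t_h=f$.

### 5.2 Stability of the equilibrated flux

Let $F$ be an interior face with unit normal $\boldsymbol n$. Label its neighbors $K_\pm$ so that $S_+\ge S_-$, and suppose that $S_+>0$. We call $F$ a *drop face* if $S_-\le S_+/2$.

**Lemma 5.2** (Gradients across a face). *Let $\nu:=|\boldsymbol q_+\cdot\boldsymbol n|/|\boldsymbol q_+|$. Then*

$$|\boldsymbol q_-\cdot\boldsymbol n|\le\nu|\boldsymbol q_+|,\qquad(1-\nu^2)^{1/2}|\boldsymbol q_+|\le|\boldsymbol q_-|\le|\boldsymbol q_+|,\tag{5.4a}$$

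$$\big(3/(4\kappa)\big)^{1/2}\le\nu\le2j_F/S_+\qquad\text{if }F\text{ is a drop face},\tag{5.4b}$$

$$\Big|\frac{\boldsymbol q_+}{|\boldsymbol q_+|}-\frac{\boldsymbol q_-}{|\boldsymbol q_-|}\Big|^2\le8j_F/S_+\qquad\text{if }S_->0.\tag{5.4c}$$

*Proof.* Since $u_h$ is continuous, $\boldsymbol q_+$ and $\boldsymbol q_-$ have the same tangential part. Together with $|\boldsymbol q_-|\le|\boldsymbol q_+|$, this gives (5.4a). Put $\nu_\pm:=\boldsymbol q_\pm\cdot\boldsymbol n/|\boldsymbol q_\pm|$, with $\nu_-:=0$ if $\boldsymbol q_-=\boldsymbol 0$. The same facts give $|\nu_-|\le|\nu_+|=\nu$. Moreover, $j_F=|S_+\nu_+-S_-\nu_-|$.

On a drop face, it follows that $j_F\ge S_+\nu/2$. Also, (2.1) gives $|\boldsymbol q_-|\le2^{-1/\kappa}|\boldsymbol q_+|$, so that $\nu^2\ge1-4^{-1/\kappa}\ge3/(4\kappa)$. This is (5.4b).

If $\nu_+\nu_-\ge0$, then $j_F\ge S_+|\nu_+-\nu_-|$. Otherwise, $j_F\ge S_+\nu\ge S_+|\nu_+-\nu_-|/2$. The tangential parts of the unit vectors in (5.4c) point in the same direction and have lengths $(1-\nu_\pm^2)^{1/2}$. Hence the left-hand side of (5.4c) is at most $|\nu_+-\nu_-|^2+|\nu_+^2-\nu_-^2|\le4|\nu_+-\nu_-|$. □

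A *chain* is a sequence of distinct elements of $\mathcal T_{\boldsymbol a}$ in which consecutive elements share a face. Since $\Omega$ is Lipschitz, any two elements of a patch are joined by a chain. For linear problems with jumping coefficients, the following property has to be assumed [12, 3]. Here it holds automatically.

**Lemma 5.3** (Quasi-monotonicity of the weights). *Let $\lambda_{\boldsymbol a}>0$, and fix $K^*\in\mathcal T_{\boldsymbol a}$ with maximal $S_{K^*}$. For both choices in Definition 5.1, each $K\in\mathcal T_{\boldsymbol a}$ starts a chain whose elements $K'$ satisfy $\rho_K\lesssim\rho_{K'}$. The chain ends in $K^*$ if $\boldsymbol a\in\Omega$. If $\boldsymbol a\in\partial\Omega$, it ends in an element that has a face on $\partial\Omega$ containing $\boldsymbol a$.*

*Proof.* Only the weighted flux needs an argument, so $d=2$. Let $n:=\#\mathcal T_{\boldsymbol a}$, and let $C_0\ge1$ be a constant fixed below. If $S_K\le C_0\lambda_{\boldsymbol a}$, then every chain will do, since all weights are at least $\lambda_{\boldsymbol a}$.

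Suppose that $S_K>C_0\lambda_{\boldsymbol a}$. By the pigeonhole principle, there is $\Lambda\in\{S_K,S_K/2,\dots,2^{1-n}S_K\}$ such that no $S_{K'}$ of the patch lies in $[\Lambda/2,\Lambda)$. Call $K'$ *high* if $S_{K'}\ge\Lambda$, and *low* otherwise. High triangles satisfy $\rho_{K'}\ge2^{1-n}\rho_K$, so it suffices to find a chain of high triangles.

A *fan* is a maximal set of consecutive high triangles around $\boldsymbol a$. An edge through $\boldsymbol a$ that bounds a fan is either a drop edge or lies on $\partial\Omega$. In the latter case, the adjacent gradient is normal to the edge, because $u_h=0$ on it.

Fix $\delta>0$ smaller than the minimal angle $\theta_{\min}$ allowed by $\vartheta_{\mathcal T}$, and such that all interior angles of $\Omega$ are less than $2\pi-3\delta$. Each edge $F\in\mathcal F_{\boldsymbol a}$ of a high triangle has $S_F\ge2^{1-n}C_0\lambda_{\boldsymbol a}$. By (5.2), $j_F/S_F$ therefore becomes arbitrarily small as $C_0$ grows. By (5.4c) and the upper bound in (5.4b), we can fix $C_0=C_0(\delta,n)$ so that the gradients and the bounding drop edges of each fan make angles of at most $\delta/2$ with one common line. This has two consequences:

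- A fan bounded by two drop edges has an opening within $\delta$ of $\pi\mathbb Z$. Its opening exceeds $\delta$, so it is at least $\pi-\delta$.
- A fan bounded by a drop edge and an edge on $\partial\Omega$ has an opening of at least $\pi/2-\delta$.

Let $\boldsymbol a\in\Omega$. Two fans and the low triangles separating them would cover an angle of at least $2(\pi-\delta)+2\theta_{\min}>2\pi$. Hence there is only one fan, and it contains $K$ and $K^*$.

Let $\boldsymbol a\in\partial\Omega$, and suppose that the fan of $K$ is bounded by two drop edges. The rest of the patch consists of two sectors, each lying between a drop edge and $\partial\Omega$. We claim that each has an opening $\zeta\ge\pi/2-\delta$.

If the sector contains a high triangle, then it contains a fan, and the claim follows. Otherwise, all its gradients have norm less than $|\boldsymbol q_+|$, where $\boldsymbol q_+$ is the gradient on the high side of its drop edge. We may assume that $\zeta<\pi/2$. The point of the drop edge at a small distance $r$ from $\boldsymbol a$ is joined to $\partial\Omega$ by a segment of length $r\sin\zeta$ within the sector. At this point,

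$$r|\boldsymbol q_+|\cos\delta\le|u_h|\le r|\boldsymbol q_+|\sin\zeta ,$$

which proves the claim.

The opening of $\Omega$ at $\boldsymbol a$ is thus at least $2\pi-3\delta$, a contradiction. Hence the fan of $K$ has an edge through $\boldsymbol a$ on $\partial\Omega$. □

We now transport the residuals along these chains, in the spirit of [4, 6].

**Lemma 5.4** (Pointwise stability). *The correction $\boldsymbol\tau_{\boldsymbol a}:=\psi_{\boldsymbol a}\boldsymbol\xi_h+\boldsymbol t_{\boldsymbol a}$ satisfies*

$$\|\boldsymbol\tau_{\boldsymbol a}\|_{L^\infty(K)}^2\lesssim\lambda_{\boldsymbol a}\rho_K\qquad\forall K\in\mathcal T_{\boldsymbol a}.\tag{5.5}$$

*Proof.* We may assume that $\lambda_{\boldsymbol a}>0$. For $\boldsymbol\tau\in\boldsymbol{RT}_1(\mathcal T_{\boldsymbol a})$, the field $\boldsymbol\tau-\psi_{\boldsymbol a}\boldsymbol\xi_h$ is admissible if and only if

$$\nabla\cdot\boldsymbol\tau=\Pi_1(\psi_{\boldsymbol a}f)\ \text{ on each }K,\qquad[\![\boldsymbol\tau]\!]=\psi_{\boldsymbol a}[\![\boldsymbol\xi_h]\!]\ \text{ on each }F\in\mathcal F_{\boldsymbol a},$$

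and $\boldsymbol\tau\cdot\boldsymbol n=0$ on the faces not containing $\boldsymbol a$.

We first prescribe outward normal traces. On $F=K\cap K'\in\mathcal F_{\boldsymbol a}$, give the whole jump to a side with the larger weight. Set all other traces to zero. We have $|[\![\boldsymbol\xi_h]\!]_F|\le j_F+j_K+j_{K'}$ and $\rho_K\ge S_K+\lambda_{\boldsymbol a}$. By (5.2), the traces prescribed for $K$ and the quantity $h_K|\Pi_1(\psi_{\boldsymbol a}f)|$ are therefore $\lesssim(\lambda_{\boldsymbol a}\rho_K)^{1/2}$.

The *defect* of $K$ is $\int_K\psi_{\boldsymbol a}f$ minus the integral of its prescribed traces. Its modulus is $\lesssim h_K^{d-1}(\lambda_{\boldsymbol a}\rho_K)^{1/2}$. Move each defect along the chain of Lemma 5.3 by adding opposite constants to the traces on the two sides of each face crossed. This leaves the jumps unchanged. If $\boldsymbol a\in\partial\Omega$, let the defect leave through the boundary face. If $\boldsymbol a\in\Omega$, the defects arriving in $K^*$ sum to

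$$(f,\psi_{\boldsymbol a})-(\boldsymbol\xi_h,\nabla\psi_{\boldsymbol a})\overset{(3.1)}=0 .$$

Every element $K$ now has compatible data. By Lemma 5.3, they are still $\lesssim(\lambda_{\boldsymbol a}\rho_K)^{1/2}$.

Compatible affine normal traces and an affine divergence are attained by a field in $\boldsymbol{RT}_1(K)$, see [5]. By scaling, it can be chosen so that $\|\boldsymbol\tau\|^2_{L^\infty(K)}\lesssim\lambda_{\boldsymbol a}\rho_K$. The minimum in (5.3) is thus $\lesssim\lambda_{\boldsymbol a}|\omega_{\boldsymbol a}|$, and an inverse inequality gives (5.5). □

### 5.3 Component fluxes

With $\boldsymbol r_h$ and $\boldsymbol l_h$ as in [15, Definition 6.5], we set

$$\boldsymbol d_h:=-\boldsymbol t_h-\boldsymbol\xi_h=-\sum_{\boldsymbol a}\boldsymbol\tau_{\boldsymbol a},\qquad\boldsymbol r_h:=\boldsymbol A_\epsilon(\nabla u_h)-\boldsymbol\sigma_h,\qquad\boldsymbol l_h:=\boldsymbol\xi_h-\boldsymbol A_\epsilon(\nabla u_h).$$

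Then $-\boldsymbol t_h=\boldsymbol\sigma_h+\boldsymbol d_h+\boldsymbol r_h+\boldsymbol l_h$.

## 6 A posteriori error estimate distinguishing the error components

Write $G_h(\boldsymbol\tau):=G(\nabla u_h,\boldsymbol\sigma_h+\boldsymbol\tau)$, and fix any $\varpi\in(0,1/3]$. No constant below depends on $\varpi$. The total estimator is $\eta_{\rm tot}^2:=\mathcal J(u_h)-\mathcal J^*(\boldsymbol t_h)$, and its components are

$$\eta_{{\rm dis},K}^2:=(1-2\varpi)\int_KG_h\Big(\frac{\boldsymbol d_h}{1-2\varpi}\Big),\quad\eta_{{\rm reg},K}^2:=\varpi\int_KG_h\Big(\frac{\boldsymbol r_h}\varpi\Big),\quad\eta_{{\rm lin},K}^2:=\varpi\int_KG_h\Big(\frac{\boldsymbol l_h}\varpi\Big).$$

We drop the subscript $K$ when the squares are summed over $\mathcal T$.

**Proposition 6.1** (Guaranteed bound with nonnegative components). *Under Assumptions 2.1, 3.1, and 3.2,*

$$E\le\eta_{\rm tot}^2\le\eta_{\rm dis}^2+\eta_{\rm reg}^2+\eta_{\rm lin}^2,\tag{6.1}$$

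$$\mathcal J(u_h)-\min_{V_h}\mathcal J\le\eta_{\rm reg}^2+\eta_{\rm lin}^2 .\tag{6.2}$$

*Proof.* By (4.2), $E\le\eta_{\rm tot}^2=\int_\Omega G_h(\boldsymbol d_h+\boldsymbol r_h+\boldsymbol l_h)$. The convexity of $G_h$ gives (6.1).

For (6.2), we use discrete duality as in Diening and Storn [10]. By (3.1), every $w\in V_h$ satisfies

$$\mathcal J(u_h)-\mathcal J(w)=\int_\Omega G(\nabla u_h,\boldsymbol\xi_h)-G(\nabla w,\boldsymbol\xi_h)\le\int_\Omega G_h(\boldsymbol r_h+\boldsymbol l_h).$$

We conclude by convexity and $G_h(\boldsymbol 0)=0$. □

**Remark 6.2** (Comparison with [15, Theorem 7.3]). The components in [15] are moduli of integrals of differences of $\phi^*$, so they are of first order in $\boldsymbol r_h$ and $\boldsymbol l_h$. Take $\phi(s)=s^2/2$, $\boldsymbol A_\epsilon(\boldsymbol q)=(1+\epsilon)\boldsymbol q$, and $\boldsymbol l_h=\boldsymbol 0$. The squared regularization estimator of [15] equals $|(\boldsymbol t_h,\boldsymbol r_h)-\frac12\|\boldsymbol r_h\|_\Omega^2|\ge\epsilon\|\nabla u_h\|_\Omega^2$, although $E$ is of order $\epsilon^2$ on fine meshes. The present estimator has the correct order, since $\eta_{\rm reg}^2=\epsilon^2\|\nabla u_h\|_\Omega^2/(2\varpi)$.

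## 7 Efficiency of the estimators

### 7.1 Two local lower bounds

Let $R_{\boldsymbol a}:=\sum_{K\in\mathcal T_{\boldsymbol a}}(E_K+\eta_{{\rm reg},K}^2+\eta_{{\rm lin},K}^2)$.

**Lemma 7.1** (Bound on the shift). *For every vertex $\boldsymbol a$,*

$$|\omega_{\boldsymbol a}|\,\lambda_{\boldsymbol a}\,\chi(W_{\boldsymbol a})\lesssim\kappa R_{\boldsymbol a}.\tag{7.1}$$

*Proof.* Write $\lambda=\lambda_{\boldsymbol a}$, and assume that $\lambda>0$. We first show that

$$\chi(W_{\boldsymbol a})\lesssim\chi(S_K+\lambda)\qquad\forall K\in\mathcal T_{\boldsymbol a}.\tag{7.2}$$

By following a chain, it suffices to prove $\chi(S_++\lambda)\lesssim\chi(S_-+\lambda)$ on each $F\in\mathcal F_{\boldsymbol a}$. If $S_++\lambda\le100(S_-+\lambda)$, this follows from (2.1). Otherwise $100S_-+99\lambda<S_+$. Then $F$ is a drop face, and (5.2) and (5.4b) give $\nu^2\le1/12$. Consequently,

$$\chi(S_++\lambda)\overset{(2.1)}\lesssim|\boldsymbol q_+|\overset{(5.4a)}\le2|\boldsymbol q_-|\le2\chi(S_-+\lambda).$$

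Next, let $m_K$ be the mean value of $|\boldsymbol\sigma-\boldsymbol\sigma_h|$ on $K$. Let $b_K$ and $b_F$ be the usual polynomial element and face bubbles. By (2.2), and since $\boldsymbol\sigma_h$ is piecewise constant,

$$(f,b_Kf)=(\boldsymbol\sigma-\boldsymbol\sigma_h,\nabla(b_Kf)),\qquad\int_F[\![\boldsymbol\sigma_h]\!]b_F=(\boldsymbol\sigma_h-\boldsymbol\sigma,\nabla b_F)+(f,b_F).$$

The $L^1$–$L^\infty$ Hölder inequality and scaling yield

$$h_K\|f\|_{L^\infty(K)}\lesssim m_K,\qquad j_F\lesssim m_K+m_{K'}\quad\text{for }F=K\cap K'.\tag{7.3}$$

Put $y_K:=m_K+|\boldsymbol r_h|_K|+|\boldsymbol l_h|_K|$. The quotient $j^2/(S+j)$ increases with $j$ and decreases with $S$. It grows by at most $c^2$ when $j$ is multiplied by $c\ge1$. Hence (7.3) provides an element $K\in\mathcal T_{\boldsymbol a}$ with

$$\lambda\lesssim y_K^2/(S_K+y_K)\le y_K .$$

For this element, (7.2), (2.1), and Lemma 4.1 give

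$$|K|\lambda\chi(W_{\boldsymbol a})\lesssim|K|N_{S_K}(y_K)\lesssim\int_KN_{S_K}(|\boldsymbol\sigma-\boldsymbol\sigma_h|)+N_{S_K}(|\boldsymbol r_h|)+N_{S_K}(|\boldsymbol l_h|).$$

Now apply the lower bound in (4.3) and the convexity inequality $G_h(\boldsymbol\tau)\le\varpi G_h(\boldsymbol\tau/\varpi)$. □

The second bound shows that a drop in the size of the flux implies a definite error, even if all residuals are small.

**Lemma 7.2** (Error at a drop face). *There is $c_0=c_0(d,\vartheta_{\mathcal T})\in(0,1/4]$ such that every drop face with $j_F,j_{K_+},j_{K_-}\le c_0S_+$ satisfies*

$$|K_+|\,S_+\chi(S_+)\lesssim\kappa^{3/2}(E_{K_+}+E_{K_-}).\tag{7.4}$$

*Proof.* Let $s:=|\boldsymbol q_+|=\chi(S_+)$ and $h:=h_{K_+}$. Lemma 5.2 gives

$$\kappa^{-1/2}\lesssim\nu\le\tfrac12,\qquad j_F\ge\nu S_+/2,\qquad s/2\le|\boldsymbol q_\pm|\le s,\qquad|\boldsymbol q_\pm\cdot\boldsymbol n|\le\nu s .$$

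On each of $K_\pm$, let $\psi$ be the barycentric coordinate of the vertex opposite to $F$. For $\zeta\in(0,1)$, consider the squeezed bubble

$$w:=\pm\frac{\zeta sh}\kappa\,b_F\max\{1-\psi/\nu,0\},$$

with the sign opposite to that of $[\![\boldsymbol\sigma_h]\!]_F$. Its support lies in $K_+\cup K_-$ and has measure $\lesssim\nu|K_+|$. Therefore

$$E_{K_+}+E_{K_-}\overset{(4.1)}\ge\mathcal J(u_h)-\mathcal J(u_h+w)=j_F\int_F|w|+(f,w)-\int_\Omega D.\tag{7.5}$$

Here, with $\boldsymbol q=\nabla u_h$ and $\boldsymbol z=\nabla w$, we have on the support of $w$

$$D=\Big[\phi(|\boldsymbol q+\boldsymbol z|)-\phi(|\boldsymbol q|)-\phi'(|\boldsymbol q|)\big(|\boldsymbol q+\boldsymbol z|-|\boldsymbol q|\big)\Big]+\phi'(|\boldsymbol q|)\Big[|\boldsymbol q+\boldsymbol z|-|\boldsymbol q|-\frac{\boldsymbol q\cdot\boldsymbol z}{|\boldsymbol q|}\Big],$$

and $D=0$ elsewhere.

Because $\nabla\psi$ is parallel to $\boldsymbol n$,

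$$|\boldsymbol z|^2\lesssim\frac{\zeta^2s^2}{\kappa^2\nu^2}\lesssim\frac{\zeta^2s^2}\kappa,\qquad|\boldsymbol q\cdot\boldsymbol z|\lesssim\frac{\zeta s^2}\kappa,\qquad\text{and so}\qquad\big||\boldsymbol q+\boldsymbol z|-|\boldsymbol q|\big|\lesssim\frac{\zeta s}\kappa .$$

For small $\zeta$, both $|\boldsymbol q|$ and $|\boldsymbol q+\boldsymbol z|$ thus lie in $[s/4,(1+1/\kappa)s]$. On this interval, (1.2) and (2.1) give $\phi''\le12\kappa S_+/s$. The first bracket is therefore $\lesssim\zeta^2S_+s/\kappa$. The second bracket is at most $|\boldsymbol z|^2/(2|\boldsymbol q|)$, and $\phi'(|\boldsymbol q|)\le S_+$. Hence $D\lesssim\zeta^2S_+s/\kappa$.

Since also $h|f|\lesssim c_0S_+$ on $K_\pm$, the right-hand side of (7.5) is at least

$$(c_1-C_1c_0-C_2\zeta)\,\zeta\,\nu\,|K_+|\,S_+s/\kappa ,$$

where $c_1,C_1,C_2>0$ depend only on $d$ and $\vartheta_{\mathcal T}$. Fix $c_0$ and $\zeta$ so that the first factor is at least $c_1/2$, and use $\nu\gtrsim\kappa^{-1/2}$. □

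### 7.2 Energy difference

We can now prove the main result.

**Theorem 7.3** (Local and global efficiency). *Let Assumptions 2.1, 3.1, and 3.2 hold. Set $\beta:=5/4$ for the standard flux ($d=2,3$) and $\beta:=1$ for the weighted flux ($d=2$). Then, for all $K\in\mathcal T$,*

$$\eta_{{\rm dis},K}^2\lesssim\kappa^\beta\sum_{K'\cap K\ne\emptyset}\big(E_{K'}+\eta_{{\rm reg},K'}^2+\eta_{{\rm lin},K'}^2\big).\tag{7.6}$$

*In particular,*

$$\eta_{\rm dis}^2\le C_{\rm eff}\,\kappa^\beta\big(E+\eta_{\rm reg}^2+\eta_{\rm lin}^2\big).\tag{7.7}$$

*The constant $C_{\rm eff}\ge1$ depends only on $d$, $\vartheta_{\mathcal T}$, $\mu$, and, for the weighted flux, the largest interior angle of $\Omega$.*

*Proof.* By Lemmas 4.1 and 4.2, and since $1-2\varpi\ge1/3$,

$$\eta_{{\rm dis},K}^2\lesssim\sum_{\boldsymbol a\in K}|K|\,N_{S_K}\big(\|\boldsymbol\tau_{\boldsymbol a}\|_{L^\infty(K)}\big).$$

Fix a vertex $\boldsymbol a$ of $K$ with $\lambda:=\lambda_{\boldsymbol a}>0$. Write $W:=W_{\boldsymbol a}$ and $\tau:=\|\boldsymbol\tau_{\boldsymbol a}\|_{L^\infty(K)}$. By (5.5), $\tau\lesssim(\lambda W)^{1/2}\le W$, so that

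$$N_{S_K}(\tau)\lesssim\frac{\tau^2}{S_K+\tau}\,\chi(W).\tag{7.8}$$

Let $c_*\in(0,1/2]$ be a small constant, depending only on $d$ and $\vartheta_{\mathcal T}$ and fixed below.

*Case 1: the flux is weighted, or $S_K+\lambda\ge c_*W$.* Then (5.5) gives $\tau^2\lesssim\lambda(S_K+\lambda)$. Distinguishing $S_K\ge\lambda$ from $S_K<\lambda$, we obtain $\tau^2/(S_K+\tau)\lesssim\lambda$. By (7.8) and (7.1), $|K|N_{S_K}(\tau)\lesssim\kappa R_{\boldsymbol a}$.

*Case 2: the flux is standard and $S_K+\lambda<c_*W$.* Let $n:=\#\mathcal T_{\boldsymbol a}$, and let $K^*$ be as in Lemma 5.3. Then $S_{K^*}=W-\lambda\ge W/2$. Follow a chain from $K^*$ to $K$. If $c_*\le2^{-n}$, then the level $S$ decreases by a factor of at least two at some step. The first such step crosses a drop face with $S_+\ge2^{-n}W$.

By (5.2), all residuals of the patch satisfy $j_X^2\le2c_*W^2$. For small $c_*$, Lemma 7.2 therefore applies. Together with (2.1), it gives

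$$|K|\,W\chi(W)\lesssim\kappa^{3/2}R_{\boldsymbol a}.$$

Combining this with (7.8) and (7.1), we find

$$|K|N_{S_K}(\tau)\lesssim|K|\tau\chi(W)\lesssim\big(|K|\lambda\chi(W)\big)^{1/2}\big(|K|W\chi(W)\big)^{1/2}\lesssim\kappa^{5/4}R_{\boldsymbol a}.$$

Summing over the vertices of $K$ gives (7.6). The finite overlap of the patches gives (7.7). □

As in [14, 15], we stop the regularization and linearization loops once their estimators are dominated by that of the discretization:

$$\eta_{\rm reg}^2+\eta_{\rm lin}^2\le\gamma^2\eta_{\rm dis}^2 .\tag{7.9}$$

**Corollary 7.4** (Two-sided bound). *In the setting of Theorem 7.3, let (7.9) hold with $\gamma^2\le(2C_{\rm eff}\kappa^\beta)^{-1}$. Then*

$$E\le\eta_{\rm tot}^2\le\eta_{\rm dis}^2+\eta_{\rm reg}^2+\eta_{\rm lin}^2\le3C_{\rm eff}\,\kappa^\beta E .\tag{7.10}$$

*In particular, this holds for the Galerkin solution, with $\boldsymbol A_\epsilon=\boldsymbol A$ and $\boldsymbol\xi_h=\boldsymbol\sigma_h$.*

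*Proof.* Absorbing the last two terms of (7.7) gives $\eta_{\rm dis}^2\le2C_{\rm eff}\kappa^\beta E$. Then (7.9) gives $\eta_{\rm reg}^2+\eta_{\rm lin}^2\le E$. Combine these bounds with (6.1). □

For example, for the planar power law $\phi(s)=s^r/r$, the effectivity index $\eta_{\rm tot}/E^{1/2}$ of the weighted flux is $O(r^{1/2})$ for all $r\ge2$. For the two-kink law of §2.3, it is $O(\kappa^{1/2})$ uniformly in $M$.

## 8 Adaptive algorithm

Let $d=2$, let $f$ be piecewise constant on an initial mesh $\mathcal T_0$, and fix $\theta\in(0,1]$. On each level $\ell\ge0$, we use the weighted flux and proceed as follows.

1. Run the regularization and linearization loops until (7.9) holds, and call the result $u_\ell$.
2. Mark $\mathcal M_\ell\subset\mathcal T_\ell$ with $\sum_{K\in\mathcal M_\ell}\eta_{{\rm dis},K}^2\ge\theta\eta_{\rm dis}^2$, following Dörfler [11].
3. Obtain a conforming mesh $\mathcal T_{\ell+1}$ by newest vertex bisection. Every triangle touching a marked one is refined at least into its eight descendants of the third generation.

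The last step ensures the interior node property of Morin, Nochetto, and Siebert [19]. Their argument then gives an explicit contraction factor.

**Corollary 8.1** (Contraction of the energy difference). *Let Assumption 2.1 hold, and suppose that step 1 terminates on every level. There are $c_1,c_2>0$, depending only on $\mu$, the shape regularity of $\mathcal T_0$, and the largest angle of $\Omega$, such that $\gamma^2\le c_1\theta/\kappa^2$ implies*

$$\mathcal J(u_{\ell+1})-\mathcal J(u)\le(1-c_2\theta/\kappa)\big(\mathcal J(u_\ell)-\mathcal J(u)\big).$$

*Proof.* Let $E_\ell$ be the energy difference of $u_\ell$, and let $u_*$ be the Galerkin solution on $\mathcal T_{\ell+1}$. As in (4.1),

$$\mathcal J(u_\ell)-\mathcal J(u_*)=\int_\Omega G(\nabla u_\ell,\boldsymbol A(\nabla u_*)).$$

For the weighted flux, the proof of (7.6) uses (2.2) only to obtain (7.3). On the patches of a marked triangle, replace $b_K$ by the third-generation hat function of the interior node of $K$. Replace $b_F$ by the second-generation hat function of the midpoint of $F$. These are test functions on $\mathcal T_{\ell+1}$. Since $f$ is piecewise constant, (7.3) holds with $\boldsymbol A(\nabla u_*)$ in place of $\boldsymbol\sigma$.

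Summing the resulting version of (7.6) over $\mathcal M_\ell$ gives, with some $C\ge1$,

$$\theta\eta_{\rm dis}^2\le C\kappa\big(\mathcal J(u_\ell)-\mathcal J(u_*)+\gamma^2\eta_{\rm dis}^2\big).$$

For small $c_1$, we absorb the last term and use $E_\ell\le2\eta_{\rm dis}^2$. With $x:=\theta/(4C\kappa)$, this gives $\mathcal J(u_*)-\mathcal J(u)\le(1-x)E_\ell$.

On level $\ell+1$, the bounds (6.2), (7.9), and (7.10) yield

$$\mathcal J(u_{\ell+1})-\mathcal J(u_*)\le3C_{\rm eff}\kappa\gamma^2E_{\ell+1}\le\tfrac x2E_{\ell+1},$$

again for small $c_1$. Hence $E_{\ell+1}\le\frac{1-x}{1-x/2}E_\ell\le(1-\frac x2)E_\ell$. □

## 9 Sharpness of the estimates

The next result holds for every energy and every finite element degree. It covers all Raviart–Thomas fluxes of a given degree on the computational mesh, whether they are constructed locally or globally.

**Theorem 9.1** (Linear growth is unavoidable). *For $d\in\{2,3\}$, there are a cube $\Omega$, a number $\vartheta$, and constants $C_k$, $k\ge0$, with the following property. Let $\phi$ satisfy Assumption 2.1 with $\kappa\ge C_k$. Then there are a mesh $\mathcal T$ of $\Omega$ with $\vartheta_{\mathcal T}\le\vartheta$ and a source $f\in\mathcal P_0(\mathcal T)$ such that*

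$$\mathcal J(u_h)-\mathcal J^*(\boldsymbol t)>\frac\kappa{C_k}\big(\mathcal J(u_h)-\mathcal J(u)\big).\tag{9.1}$$

*Here $u_h$ is the conforming Galerkin solution of any degree $p\ge1$ on $\mathcal T$, and $\boldsymbol t\in\boldsymbol{RT}_k(\mathcal T)\cap\boldsymbol H(\mathrm{div},\Omega)$ is any field with $\nabla\cdot\boldsymbol t=f$. If $d=2$, the same statement holds with $\mu$ in place of $\kappa$.*

*Proof.* The idea is to use a source that can be balanced by a flux in the cheap direction, but not by a piecewise polynomial one.

*Step 1: the source.* Consider the Kuhn triangulation of $\mathbb R^d$, whose faces lie in the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$. The vector $\boldsymbol z:=(1,\dots,d)$ is transversal to all of them. Let $\boldsymbol e:=\boldsymbol z/|\boldsymbol z|$, pick a simplex $K_1$, and set

$$K_2:=K_1+\boldsymbol z,\qquad g:=1_{K_1}-1_{K_2},\qquad\boldsymbol\tau_0(\boldsymbol x):=-\boldsymbol e\int_{-\infty}^0g(\boldsymbol x+r\boldsymbol e)\,\mathrm dr .$$

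The field $\boldsymbol\tau_0$ is bounded, is supported in the convex hull of $K_1\cup K_2$, and satisfies $-\nabla\cdot\boldsymbol\tau_0=g$. Let $B$ be a lattice cube containing the $2\sqrt d$-neighborhood of this hull. Let $\boldsymbol X$ be the nonempty, finite-dimensional affine space of conforming $\boldsymbol{RT}_k$ fields on $B$ with $-\nabla\cdot\boldsymbol\tau=g$. We claim that

$$c_k:=\min_{\boldsymbol\tau\in\boldsymbol X}\|\boldsymbol\tau-(\boldsymbol\tau\cdot\boldsymbol e)\boldsymbol e\|_B^2>0 .\tag{9.2}$$

Otherwise, some $\boldsymbol\tau=\zeta\boldsymbol e\in\boldsymbol X$ satisfies $\partial_{\boldsymbol e}\zeta=-g$. Take a line parallel to $\boldsymbol e$ that meets $K_1$ but not its interior. By transversality, and since $|\boldsymbol z|>\operatorname{diam}K_1$, it contains points $\boldsymbol x',\boldsymbol x''\in B$, each interior to a simplex, with

$$\boldsymbol x'\cdot\boldsymbol e<\min_{K_1}\boldsymbol x\cdot\boldsymbol e,\qquad\max_{K_1}\boldsymbol x\cdot\boldsymbol e<\boldsymbol x''\cdot\boldsymbol e<\min_{K_2}\boldsymbol x\cdot\boldsymbol e .$$

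For almost all small $\boldsymbol y\perp\boldsymbol e$, the polynomial $\zeta(\boldsymbol x'+\boldsymbol y)-\zeta(\boldsymbol x''+\boldsymbol y)$ equals the length of the chord that the shifted line cuts from $K_1$. This length vanishes on one open set of such $\boldsymbol y$ and is positive on another. That is impossible for a polynomial, which proves (9.2).

*Step 2: linearization.* Choose $s>0$ at which $\phi'$ is differentiable and $s\phi''(s)/\phi'(s)\ge\kappa/2$. Set $\boldsymbol q_0:=s\boldsymbol e$ and $G_0(\boldsymbol y):=G(\boldsymbol q_0,\boldsymbol A(\boldsymbol q_0)+\boldsymbol y)$. Since $\boldsymbol A^{-1}$ is differentiable at $\boldsymbol A(\boldsymbol q_0)$,

$$G_0(\boldsymbol y)=\tfrac12H_\parallel(\boldsymbol y\cdot\boldsymbol e)^2+\tfrac12H_\perp|\boldsymbol y-(\boldsymbol y\cdot\boldsymbol e)\boldsymbol e|^2+o(|\boldsymbol y|^2),\tag{9.3}$$

where $H_\parallel=1/\phi''(s)$ and $H_\perp=s/\phi'(s)$. Thus $H_\perp/H_\parallel\ge\kappa/2$.

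For $\delta\in(0,1]$, let $\boldsymbol\tau_\delta$ minimize $\int_BG_0(\delta\boldsymbol\tau)$ over $\boldsymbol X$. The minimum is $O(\delta^2)$. By (4.3), $G_0(\boldsymbol y)\ge c\min\{|\boldsymbol y|^2,|\boldsymbol y|\}$ with $c=c(\phi,s)>0$. Hence the fields $\boldsymbol\tau_\delta$ are bounded in $L^1(B)$, and therefore in $L^\infty(B)$. By (9.2) and (9.3), we can fix $\delta$ so small that

$$\min_{\boldsymbol\tau\in\boldsymbol X}\int_BG_0(\delta\boldsymbol\tau)\ge\tfrac14\delta^2H_\perp c_k,\qquad\int_BG_0(\delta\boldsymbol\tau_0)\le\delta^2H_\parallel\|\boldsymbol\tau_0\|_B^2=:\tfrac12\bar E .\tag{9.4}$$

*Step 3: the boundary value problem.* Take lattice cubes $B\Subset B'\Subset\Omega$. Starting from the Kuhn mesh, refine by newest vertex bisection the simplices that are not contained in $B'$. The conforming closure only affects simplices within a bounded distance of the marked ones [21, §5]. If $B'$ is large enough, we thus obtain uniformly shape regular meshes that are unchanged on $B$ and arbitrarily fine outside $B'$.

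Choose $u_0\in C_c^\infty(\Omega)$ with $\nabla u_0=\boldsymbol q_0$ on $B'$. Let $v_0$ and $\boldsymbol\sigma_0$ be the piecewise affine nodal interpolants of $u_0$ and $\boldsymbol A(\nabla u_0)$. Along these meshes, $G(\nabla v_0,\boldsymbol\sigma_0)\to0$ uniformly. Fix a mesh on which its integral is at most $\bar E/2$, and set

$$f:=-\nabla\cdot\boldsymbol\sigma_0+\delta g\in\mathcal P_0(\mathcal T).$$

Applying (4.2) with the field $-\boldsymbol\sigma_0-\delta\boldsymbol\tau_0$, and using (9.4), we get

$$\mathcal J(u_h)-\mathcal J(u)\le\mathcal J(v_0)-\mathcal J(u)\le\bar E .$$

For $\boldsymbol t$ as in the statement, $(-\boldsymbol t-\boldsymbol A(\boldsymbol q_0))/\delta$ restricts to an element of $\boldsymbol X$. Since $\mathcal J(u_h)\ge\mathcal J(u)\ge\mathcal J(v_0)-\bar E$,

$$\mathcal J(u_h)-\mathcal J^*(\boldsymbol t)\overset{(4.2)}\ge\int_BG(\boldsymbol q_0,-\boldsymbol t)-\bar E\overset{(9.4)}\ge\Big(\frac{c_k\kappa}{16\|\boldsymbol\tau_0\|_B^2}-1\Big)\bar E .$$

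This proves (9.1) with $C_k:=\max\{2,48\|\boldsymbol\tau_0\|_B^2/c_k\}$.

For $d=2$ and the index $\mu$, choose $s$ with $s\phi''(s)/\phi'(s)\le2/\mu$, and take $\boldsymbol q_0\perp\boldsymbol e$ of length $s$. The values of $H_\parallel$ and $H_\perp$ are exchanged, so that $H_\perp/H_\parallel\ge\mu/2$. The rest of the proof is unchanged. □

**Remark 9.2** (Characterization of robustness). Consider piecewise affine Galerkin solutions on the square of Theorem 9.1, with either flux of Definition 5.1. Let the meshes range over those with $\vartheta_{\mathcal T}\le\vartheta$, and let $f$ range over $\mathcal P_1(\mathcal T)$. By Corollary 7.4 and Theorem 9.1, the effectivity index is uniformly bounded over a family of energies if and only if $\kappa$ and $\mu$ are bounded over that family.

For the kink (2.3), Theorem 9.1 gives effectivity indices of order at least $m^{1/2}$, for every fixed polynomial degree. The bounded indices reported in [15, §10.1.1] are therefore specific to the test case.

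**Remark 9.3** (Dependence on $\mu$). In contrast to $\kappa$, the index $\mu$ must enter $C_{\rm eff}$ at least exponentially. Take $\phi'(s)=s^{1/\mu}$, so that $\kappa=1$ and $\phi^*(S)=S^{\mu+1}/(\mu+1)$. Let $\Omega$ be the triangle whose vertices are the cube roots of unity, with $\mathcal T=\{\Omega\}$ and $f=2$. Then $u_h=0$.

An $\boldsymbol{RT}_1$ field with divergence $2$ is affine, and its average over the symmetries of $\Omega$ is $\boldsymbol x$. By convexity, $\eta_{\rm tot}^2\ge\int_\Omega\phi^*(|\boldsymbol x|)$. On the other hand, $\boldsymbol x-\delta\nabla\operatorname{Re}(x_1+ix_2)^3$ has divergence $2$, and its supremum norm is some $\varrho<1$ for a small fixed $\delta>0$. By (4.2), $E\le|\Omega|\phi^*(\varrho)$. Hence $\eta_{\rm tot}^2/E$ grows at least exponentially in $\mu$.

## 10 Conclusion and future work

For piecewise affine elements and sources, we have complemented the guaranteed primal-dual gap bound by a local lower bound that accounts for regularization and linearization and does not involve $L/\alpha$. For fixed $\mu$, the worst-case squared effectivity index of the planar weighted flux is of exact order $\kappa$. For the standard flux in two and three dimensions, its order lies between $\kappa$ and $\kappa^{5/4}$.

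Two questions remain open. The first is whether the exponent $5/4$ is attained. The proof of Lemma 5.3 does not extend to $d=3$, where several regions of large flux can meet along an edge parallel to the gradient. The second is what replaces Theorem 7.3 for higher-order elements, where the size of the flux can also vary strongly inside an element.

## Appendix A Proofs from §4

*Proof of Lemma 4.1.* The function $j\mapsto N_S(j)/j$ is a product of two nonnegative nondecreasing functions, so it and $N_S$ are nondecreasing. The scaling bound follows from $\chi(S+cj)\le c^\mu\chi(S+j)$. The bound for sums follows from $j_1+j_2\le2\max\{j_1,j_2\}$.

Finally, let $\bar y>0$. The integral of $y$ over $\{y\ge\bar y/2\}$ is at least $|K|\bar y/2$. Therefore

$$\int_KN_S(y)\ge\frac{N_S(\bar y/2)}{\bar y/2}\int_{\{y\ge\bar y/2\}}y\ge|K|N_S(\bar y/2)\gtrsim|K|N_S(\bar y).\qquad□$$

*Proof of Lemma 4.2.* Let $j:=|\boldsymbol\tau|>0$ and $\boldsymbol y(r):=\boldsymbol A(\boldsymbol q)+r\boldsymbol\tau$. The gradient of $\phi^*(|\cdot|)$ is $\boldsymbol A^{-1}(\boldsymbol y)=\chi(|\boldsymbol y|)\boldsymbol y/|\boldsymbol y|$. Hence $\Gamma(r):=\boldsymbol A^{-1}(\boldsymbol y(r))\cdot\boldsymbol\tau$ is nondecreasing, and

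$$G(\boldsymbol q,\boldsymbol A(\boldsymbol q)+\boldsymbol\tau)=\int_0^1\big(\Gamma(r)-\Gamma(0)\big)\,\mathrm dr .\tag{A.1}$$

The function $\Gamma$ is locally Lipschitz where $\boldsymbol y(r)\ne\boldsymbol 0$. The derivative of $\boldsymbol A^{-1}$ has the eigenvalues $\chi'(|\boldsymbol y|)$ and $\chi(|\boldsymbol y|)/|\boldsymbol y|$. Since $r\mapsto|\boldsymbol y(r)|$ has at most one critical point, the chain rule and (1.2) give

$$\frac{j^2}\kappa\,\frac{\chi(|\boldsymbol y(r)|)}{|\boldsymbol y(r)|}\le\Gamma'(r)\le\mu j^2\,\frac{\chi(|\boldsymbol y(r)|)}{|\boldsymbol y(r)|}\qquad\text{for almost all }r.\tag{A.2}$$

We first prove the upper bound. If $j\ge S/2$, then $\Gamma(r)-\Gamma(0)\le2j\chi(S+j)\le6N_S(j)$ on $[0,1]$. If $j<S/2$, then $(S+j)/3\le|\boldsymbol y(r)|\le S+j$, and (A.2) gives $\Gamma'\le3\mu N_S(j)$. In both cases, (A.1) yields the claim.

For the lower bound, let $I:=[0,1/4]$ if $j\le2S$, and $I:=[5/8,7/8]$ otherwise. On $I$, we have $(S+j)/12\le|\boldsymbol y(r)|\le S+j$. By (A.2) and (2.1), $\Gamma'\ge12^{-\mu}N_S(j)/\kappa$ there. Since $\Gamma$ is nondecreasing,

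$$\Gamma(r)-\Gamma(0)\ge12^{-\mu}N_S(j)/(4\kappa)\qquad\text{for }r\ge7/8,$$

and (A.1) concludes the proof. □

## References

[1] Bartels, S., and Kaltenbach, A. Explicit and efficient error estimation for convex minimization problems. *Math. Comp. 92* (2023). arXiv:2204.10745.

[2] Bartels, S., and Milicevic, M. Primal-dual gap estimators for a posteriori error analysis of nonsmooth minimization problems. *ESAIM Math. Model. Numer. Anal. 54* (2020), 1635–1660.

[3] Bernardi, C., and Verfürth, R. Adaptive finite element methods for elliptic equations with non-smooth coefficients. *Numer. Math. 85* (2000), 579–608.

[4] Braess, D., and Schöberl, J. Equilibrated residual error estimator for edge elements. *Math. Comp. 77* (2008), 651–672.

[5] Brezzi, F., and Fortin, M. *Mixed and Hybrid Finite Element Methods*. Springer, New York, 1991.

[6] Cai, Z., and Zhang, S. Robust equilibrated residual error estimator for diffusion problems: conforming elements. *SIAM J. Numer. Anal. 50* (2012), 151–170.

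[7] Destuynder, P., and Métivet, B. Explicit error bounds in a conforming finite element method. *Math. Comp. 68* (1999), 1379–1396.

[8] Diening, L., and Ettwein, F. Fractional estimates for non-differentiable elliptic systems with general growth. *Forum Math. 20* (2008), 523–556.

[9] Diening, L., and Kreuzer, C. Linear convergence of an adaptive finite element method for the $p$-Laplacian equation. *SIAM J. Numer. Anal. 46* (2008), 614–638.

[10] Diening, L., and Storn, J. Guaranteed upper bounds for iteration errors and modified Kačanov schemes via discrete duality. arXiv:2501.16850, 2025.

[11] Dörfler, W. A convergent adaptive algorithm for Poisson's equation. *SIAM J. Numer. Anal. 33* (1996), 1106–1124.

[12] Dryja, M., Sarkis, M. V., and Widlund, O. B. Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions. *Numer. Math. 72* (1996), 313–348.

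[13] El Alaoui, L., Ern, A., and Vohralík, M. Guaranteed and robust a posteriori error estimates and balancing discretization and linearization errors for monotone nonlinear problems. *Comput. Methods Appl. Mech. Engrg. 200* (2011), 2782–2795.

[14] Ern, A., and Vohralík, M. Adaptive inexact Newton methods with a posteriori stopping criteria for nonlinear diffusion PDEs. *SIAM J. Sci. Comput. 35* (2013), A1761–A1791.

[15] Févotte, F., Rappaport, A., and Vohralík, M. Adaptive regularization, discretization, and linearization for nonsmooth problems based on primal-dual gap estimators. Preprint, version of September 19, 2023.

[16] Gazca-Orozco, P. A. Bregman divergences and error control via convex duality. arXiv:2606.05088, 2026.

[17] Harnist, A., Mitra, K., Rappaport, A., and Vohralík, M. Robust energy a posteriori estimates for nonlinear elliptic problems. Preprint hal-04033438, 2023.

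[18] Liu, W., and Yan, N. Quasi-norm local error estimators for $p$-Laplacian. *SIAM J. Numer. Anal. 39* (2001), 100–127.

[19] Morin, P., Nochetto, R. H., and Siebert, K. G. Data oscillation and convergence of adaptive FEM. *SIAM J. Numer. Anal. 38* (2000), 466–488.

[20] Repin, S. I. A posteriori error estimation for variational problems with uniformly convex functionals. *Math. Comp. 69* (2000), 481–500.

[21] Stevenson, R. The completion of locally refined simplicial partitions created by bisection. *Math. Comp. 77* (2008), 227–241.

[22] Verfürth, R. Robust a posteriori error estimators for a singularly perturbed reaction-diffusion equation. *Numer. Math. 78* (1998), 479–493.
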